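\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Tight Dimension Bounds for Supervised Quantum Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear discriminant analysis (LDA) reduces data from $n$ classes to at most $n-1$ dimensions. We ask how many dimensions are needed when the data are quantum states in dimension $D$, and the reduction, which knows the classes but not the label of its input, may lose at most $\epsilon$ of the Holevo information about that label. Let $r\ge2$ bound the dimension of the space on which the class states differ, and let $\kappa\ge2$ bound the condition number of their average. For all $\epsilon$ below an absolute constant, we prove that the worst-case answer is
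$\Theta(\min\{D,\,r\ln(1/\epsilon)\ln\min(\kappa,1/\epsilon)\})$.
The upper bound holds for any number of classes and is attained by projecting onto ridge-regularized discriminant directions, together with at most $2r$ other vectors. The lower bound needs only two classes and holds for every quantum channel, even one with unlimited classical output. In particular, two classes with a common covariance require $\Theta(\ln^2(1/\epsilon))$ dimensions in the worst case, where classical LDA uses one. We also give explicit pairs of classes whose optimal loss at dimension $d$ is $\Theta(1-d/D)$. Finally, if the classes have a common covariance and the data and centroids are stored in quantum random access memory, a reduction channel with output dimension $O(n\ln^2(n/\epsilon))$ runs in time $\mathrm{poly}(n/\epsilon)$ times a polylogarithm of the data size.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

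High-dimensional data are expensive to store and to process, and many of their coordinates say little about the quantity that one wants to predict. Supervised dimensionality reduction removes such coordinates before a learning task begins. Its best-known form is Fisher's linear discriminant analysis (LDA) \cite{Fisher,HTF}. For $n$ Gaussian classes with a common covariance, LDA finds at most $n-1$ features that contain all the information about the label, however large the original dimension $D$ is.

Quantum algorithms have been designed for principal component analysis \cite{LMR} and for LDA \cite{CD}. Yu, Guo and Lin \cite{YGL} proposed that quantum LDA should return the reduced data as a quantum state, so that other quantum algorithms can work on it in place of the original. They take the reduced dimension to be at most $n-1$, as in the classical method. This proposal raises a question that comes before running time. How many dimensions must be kept if the reduced state is to replace the original in every later task concerning the label, and do discriminant directions supply them?

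Several parts of this question have been studied in quantum information theory. Reduction without any loss is described by the theorems of Petz and of Koashi and Imoto \cite{Petz,KI}. If the class states commute, a loss $\epsilon$ permits a dimension depending only on $n$ and $\epsilon$ \cite{KT}. Anshu, Leung and Touchette \cite{ALT} found two commuting states that cannot be compressed at an error of order $D^{-4}$, and Kuroiwa and Leung \cite{KL} gave examples in which a finite error saves many qubits. Recently, Wolff, Christandl, Durhuus, Hirche and Winter \cite{WCDHW} used random quantum expanders to show that a quantum system cannot always be compressed at a small cost in mutual information. Song and Zong \cite{SZ} obtained incompressibility with a binary classical label. They treat a single sample and count classical registers in the output dimension, and they leave open both a deterministic construction and the optimal dependence of the loss on the reduction ratio. Thus the number of classes does not determine the necessary dimension.

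In this paper, we determine the worst-case dimension up to a constant factor. The relevant parameter is the dimension $r$ of the space on which the class states differ. It is the analogue of the rank of the between-class scatter matrix, and it is at most $n$ when the classes share a covariance. If $\kappa$ bounds the condition number of the average state, then for $D\ge r\ge2$, $\kappa\ge2$ and small $\epsilon$ the answer is
\begin{equation}
d^*=\min\Big\{D,\; r\,\ln\frac1\epsilon\,\ln\min\Big(\kappa,\frac1\epsilon\Big)\Big\}.
\label{eq:dstar}
\end{equation}
Theorem~\ref{thm:upper} achieves dimension $O(d^*)$ by a linear projection, which keeps the discriminant directions for a geometric sequence of ridge parameters. Theorem~\ref{thm:lower} shows that no quantum channel does better in the worst case, even with two classes and free classical output. Theorem~\ref{thm:ratio} addresses the two questions of Ref.~\cite{SZ}: it gives a deterministic family whose optimal loss at dimension $d$ is $\Theta(1-d/D)$. It also gives a lower bound for the joint reduction of many independent samples. Theorem~\ref{thm:circuit} gives a circuit for a variant of the projection, for classes with a common covariance and with the kind of memory access assumed in Ref.~\cite{YGL}.

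Section~\ref{sec:2} recalls LDA and defines the problem. The reduction is constructed in Sec.~\ref{sec:3}, its optimality is proved in Sec.~\ref{sec:4}, and its running time is treated in Sec.~\ref{sec:5}. Section~\ref{sec:6} concludes. Two proofs are placed in the appendices.

\section{Review of LDA and of the Information in a Data State}\label{sec:2}

Let $\mathbf{x}_1,\dots,\mathbf{x}_M\in\mathbb{R}^D$ be unit vectors, forming the rows of a matrix $X$ and divided into $n\ge2$ classes. Class $c$ has frequency $\pi_c>0$, centroid $\boldsymbol\mu_c$ and covariance $\Sigma_c$. LDA solves $S_B\boldsymbol\omega=\lambda S_W\boldsymbol\omega$, where $S_B$ and $S_W$ are the between-class and within-class scatter matrices. It collects the leading solutions in a matrix $W$ and returns $Y=XW$. Regularized LDA \cite{Friedman} replaces $S_W$ by $S_W+t$, where the ridge parameter $t>0$ stands for $tI$.

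The quantum form of the data is $|\psi_X\rangle=M^{-1/2}\sum_i|i\rangle|\mathbf{x}_i\rangle$, and a reduction acts on the second register. Given the label $c$, that register is in the state
\begin{equation}
\rho_c=\Sigma_c+\boldsymbol\mu_c\boldsymbol\mu_c^T .
\label{eq:class}
\end{equation}
We allow an arbitrary ensemble $\{\pi_c,\rho_c\}$ of density matrices on $\mathbb{C}^D$, and put
\begin{equation}
\tau=\sum_c\pi_c\rho_c,\qquad \Delta_c=\rho_c-\tau,\qquad \cB=\sum_c\operatorname{range}\Delta_c .
\end{equation}
The \emph{between-class rank} is $\dim\cB$, which is the rank of $\sum_c\pi_c\Delta_c^2$. If all $\Sigma_c$ are equal, then $\cB$ lies in the span of the centroids and $\dim\cB\le n$. The \emph{condition number} is the ratio of the largest to the smallest nonzero eigenvalue of $\tau$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. For positive semidefinite $A$ and $B$, with the support of $A$ inside that of $B$, the relative entropy is $S(A\|B)=\tr(A\ln A-A\ln B-A+B)\ge0$. The Holevo information about the label is $\chi=\sum_c\pi_cS(\rho_c\|\tau)$. A \emph{reduction} is a quantum channel $\Phi$, which may depend on the ensemble but does not receive the label. Its \emph{loss} is
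\begin{equation}
\Loss(\Phi)=\sum_c\pi_c\big[S(\rho_c\|\tau)-S(\Phi(\rho_c)\|\Phi(\tau))\big].
\end{equation}
Our upper bounds count the whole output dimension. Our lower bounds count only the \emph{width}, defined as the least $d$ such that $\Phi$ has a Kraus representation by operators of rank at most $d$. A channel that outputs a $d$-dimensional quantum register and a classical register of any finite size, as in Ref.~\cite{BRW}, has width at most $d$.

One fixed decision problem can always be served by its optimal measurement. The loss measures whether a reduction serves all tasks at once, as two known results show.

(F1) \emph{Recovery} \cite{JRSWW}. There is a channel $\mathcal{R}$, depending only on $\tau$ and $\Phi$, such that $S(\rho\|\tau)-S(\Phi(\rho)\|\Phi(\tau))\ge-2\ln\|\sqrt\rho\sqrt{\mathcal{R}\Phi(\rho)}\|_1$ for all states $\rho$ supported in the support of $\tau$. Hence the recovery error $\frac12\sum_c\pi_c\|\rho_c-\mathcal{R}\Phi(\rho_c)\|_1$ is at most $\sqrt{\Loss(\Phi)}$.

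(F2) \emph{Continuity} \cite{Winter}. If two ensembles have the same frequencies and $\frac12\sum_c\pi_c\|\rho_c-\rho'_c\|_1\le\xi\le\frac12$, then their Holevo informations differ by $O(\xi\ln(n/\xi))$, independently of the dimension. Hence a recovery error $\xi$ implies a loss $O(\xi\ln(n/\xi))$.

\section{Quantum Dimensionality Reduction by Regularized LDA}\label{sec:3}

For a matrix $K$ with $D$ columns and $\|K\|\le1$, define the channel
\begin{equation}
\Phi_K(\rho)=K\rho K^\dagger\oplus\tr[(I-K^\dagger K)\rho].
\label{eq:PhiK}
\end{equation}
The last summand is a one-dimensional flag for the discarded part of the input. If $K=W^T$ for a real matrix $W$ with orthonormal columns, the unflagged branch maps $|\psi_X\rangle$ to a multiple of the state of $Y=XW$. Throughout this section, $r$ is an integer with $1\le r\le D$ and $\dim\cB\le r$.

\subsection{Basic Ideas}

\subsubsection{Express the loss through regularized eigenvalue problems}

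Let $\psi(T)=\tr T-\ln\det(I+T)$. Direct differentiation gives $\frac{d}{dt}S(A+t\|B+t)=-\psi\big((A-B)(B+t)^{-1}\big)$. Since $S(A+t\|B+t)\to0$ as $t\to\infty$,
\begin{equation}
S(A\|B)=\int_0^\infty\psi\big((A-B)(B+t)^{-1}\big)\,dt .
\label{eq:ridge}
\end{equation}
The integrand equals $\sum_j[\lambda_j-\ln(1+\lambda_j)]\ge0$, where the $\lambda_j>-1$ are the eigenvalues of $(A-B)\boldsymbol\omega=\lambda(B+t)\boldsymbol\omega$. For $A=\rho_c$ and $B=\tau$ this is a regularized discriminant problem. Its eigenvectors with $\lambda\ne0$, taken over all $c$, span $(\tau+t)^{-1}\cB$. So the Holevo information depends on the discriminant directions at every ridge parameter, while classical LDA uses only one value. Define
\begin{equation}
R_t=(\tau+t)^{-1},\qquad R^K_t=K^\dagger(K\tau K^\dagger+t)^{-1}K,\qquad
g(t)=\sum_c\pi_c\big[\psi(\Delta_cR_t)-\psi(\Delta_cR^K_t)\big].
\end{equation}
We have $v^\dagger R^K_tv=\max_y[2\re y^\dagger Kv-y^\dagger(K\tau K^\dagger+t)y]$. Completing the square gives
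\begin{equation}
v^\dagger(R_t-R^K_t)v=\min_y\Big[\big\|(\tau+t)^{1/2}(R_tv-K^\dagger y)\big\|^2+t\big(\|y\|^2-\|K^\dagger y\|^2\big)\Big].
\label{eq:var}
\end{equation}
In particular, $0\preceq R^K_t\preceq R_t$.

\begin{lemma}\label{lem:loss}
We have $\Loss(\Phi_K)\le\int_0^\infty g(t)\,dt$. For every $t>0$,
\begin{align}
g(t)&\le\sqrt{r/t},\label{eq:g1}\\
g(t)&\le\sum_c\pi_c\tr\big[\Delta_c(\rho_c+t)^{-1}\Delta_c\,(R_t-R^K_t)\big],\label{eq:g2}\\
\tr\big[\Delta_c(\rho_c+t)^{-1}\Delta_cR_t\big]&\le2/t .\label{eq:g3}
\end{align}
Consequently, if $v^\dagger(R_t-R^K_t)v\le\delta\,v^\dagger R_tv$ for all $v\in\cB$, then $g(t)\le2\delta/t$.
\end{lemma}

\begin{proof}
The flag contributes a nonnegative term to $S(\Phi_K(\rho_c)\|\Phi_K(\tau))$. By Eq.~(\ref{eq:ridge}), the other term is $\int_0^\infty\psi(\Delta_cR^K_t)\,dt$, with a nonnegative integrand. This proves the first claim. Since $\sum_c\pi_c\Delta_c=0$, we also get
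\[
g(t)\le\sum_c\pi_c\psi(\Delta_cR_t)=\sum_c\pi_c\ln\frac{\det(\tau+t)}{\det(\rho_c+t)} .
\]
Let $\tau_1\ge\dots\ge\tau_D$ be the eigenvalues of $\tau$. As $\Delta_c$ has rank at most $r$, Weyl's inequalities give $\det(\rho_c+t)\ge t^r\prod_{j>r}(\tau_j+t)$. Hence $g(t)\le\sum_{j\le r}\ln(1+\tau_j/t)\le\sum_{j\le r}\sqrt{\tau_j/t}\le\sqrt{r/t}$.

For Eq.~(\ref{eq:g2}), let $Q_u=(1-u)R^K_t+uR_t$. For $0<u\le1$ we have $0\prec Q_u\preceq R_t$, so that $Q_u^{-1}+\Delta_c\succeq\rho_c+t$. Therefore
\[
\frac{d}{du}\psi(\Delta_cQ_u)=\tr\big[\Delta_c(Q_u^{-1}+\Delta_c)^{-1}\Delta_c(R_t-R^K_t)\big]
\le\tr\big[\Delta_c(\rho_c+t)^{-1}\Delta_c(R_t-R^K_t)\big],
\]
and we integrate over $u$. The left side of Eq.~(\ref{eq:g3}) equals $\tr[\Delta_c(R_t-(\rho_c+t)^{-1})]$, which is at most $\|\Delta_c\|_1/t\le2/t$. The last claim follows because $\Delta_c(\rho_c+t)^{-1}\Delta_c$ is positive semidefinite with range in $\cB$.
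\end{proof}

\subsubsection{Interpolate between ridge parameters}\label{sec:grid}

We now need a small subspace that nearly contains $R_t\cB$ for all relevant $t$. We use rational functions with geometrically spaced poles, a device that goes back to Newman \cite{Newman}. The resulting rational Krylov spaces are a known tool for low-rank updates of matrix functions \cite{BCKS}.

Given $0<t_-\le t_+$ and $0<\eta<1$, let
\begin{equation}
p=\lceil\log_3(1/\eta)\rceil,\qquad q=p\big(1+\lfloor\log_2(t_+/t_-)\rfloor\big),\qquad t_k=2^{(k-1)/p}\,t_-\quad(1\le k\le q).
\label{eq:grid}
\end{equation}
The associated Blaschke product and Takenaka--Malmquist functions are
\[
\beta(x)=\prod_{k=1}^q\frac{x-t_k}{x+t_k},\qquad
\varphi_k(x)=\frac{\sqrt{2t_k}}{x+t_k}\prod_{j<k}\frac{x-t_j}{x+t_j}.
\]
Clearly $|\beta|\le1$ on $[0,\infty)$. Each $x\in[t_-,t_+]$ is within a factor two of at least $p$ of the $t_k$, and each of these contributes a factor of modulus at most $1/3$. Thus $|\beta|\le\eta$ on $[t_-,t_+]$. The identity $1-\frac{(x-a)(t-a)}{(x+a)(t+a)}=\frac{2a(x+t)}{(x+a)(t+a)}$ gives, by telescoping,
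\begin{equation}
f_t(x):=\sum_{k=1}^q\varphi_k(t)\varphi_k(x)=\frac{1-\beta(t)\beta(x)}{x+t}.
\label{eq:kernel}
\end{equation}
By partial fractions, $f_t$ is a linear combination of the functions $(x+t_k)^{-1}$. Moreover $R_t-f_t(\tau)=\beta(t)\beta(\tau)R_t$. It follows that, for $v$ in the support of $\tau$,
\begin{equation}
\big\|(\tau+t)^{1/2}\big(R_tv-f_t(\tau)v\big)\big\|^2\le\eta^2\,v^\dagger R_tv ,
\label{eq:approx}
\end{equation}
provided that $[t_-,t_+]$ contains either $t$ or all nonzero eigenvalues of $\tau$.

\subsection{The Reduction}\label{sec:steps}

Given $\epsilon$, set $\eta=(\epsilon/7)^2$. The reduction consists of three steps.

(1) \emph{Choose the ridge parameters.} Consider the interval $[\eta/r,1/(\eta r)]$ and the smallest interval containing the nonzero eigenvalues of $\tau$. Let $[t_-,t_+]$ be the one with the smaller ratio of endpoints, and define $t_1,\dots,t_q$ by Eq.~(\ref{eq:grid}).

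(2) \emph{Collect the directions.} Let $P$ project onto the eigenvectors of $\tau$ with eigenvalue above $1/r$. Its rank is less than $r$. Put
\begin{equation}
V=\cB+\operatorname{range}P+\sum_{k=1}^q(\tau+t_k)^{-1}\cB .
\end{equation}

(3) \emph{Project.} Let the columns of $W$ be an orthonormal basis of $V$, and apply $\Phi_K$ with $K=W^\dagger$.

\begin{theorem}\label{thm:upper}
Let $D\ge r\ge1$, $2\le\kappa\le\infty$ and $0<\epsilon\le1/2$. For every ensemble on $\mathbb{C}^D$ with between-class rank at most $r$ and condition number at most $\kappa$, this reduction has loss at most $\epsilon$ and output dimension $O(d^*)$, with $d^*$ as in Eq.~(\ref{eq:dstar}). The implied constant is absolute.
\end{theorem}

\begin{proof}
Including the flag, the output dimension is at most $\min\{D+1,r(q+2)\}$. Since $t_+/t_-\le\min(\kappa,\eta^{-2})$, this is $O(d^*)$. In Eq.~(\ref{eq:var}), the vector $w=K^\dagger y$ ranges over $V$ and the second term vanishes. We split $\int g$ into three parts.

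For $t<\eta/r$, Eq.~(\ref{eq:g1}) gives a contribution of at most $2\sqrt\eta$.

For $\eta/r\le t\le1/(\eta r)$ and $v\in\cB$, take $w=f_t(\tau)v\in V$. The space $\cB$ lies in the support of $\tau$, so Eq.~(\ref{eq:approx}) applies for either choice in step (1). Lemma~\ref{lem:loss} gives $g(t)\le2\eta^2/t$. The contribution is at most $4\eta^2\ln(1/\eta)\le4\eta$.

For $t>1/(\eta r)$ and $v\in\cB$, take $w=PR_tv+(I-P)v/t\in V$. Then $R_tv-w=-(I-P)(\tau/t)R_tv$, and $\|(I-P)\tau\|\le1/r$. Lemma~\ref{lem:loss} applies with $\delta=(rt)^{-2}$, and the contribution is at most $\eta^2$.

The total is at most $2\sqrt\eta+4\eta+\eta^2\le7\sqrt\eta=\epsilon$.
\end{proof}

The rank assumption is stable. By (F2), if an ensemble is within average trace distance $\xi\le1/2$ of one covered by Theorem~\ref{thm:upper}, the reduction built for the latter loses at most $\epsilon+O(\xi\ln(n/\xi))$ on the former.

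\section{Optimality Analysis}\label{sec:4}

We construct two states such that any channel that nearly preserves their Holevo information can be nearly inverted on the whole input space. As in Ref.~\cite{WCDHW}, a quantum expander makes the estimates independent of the dimension. The two logarithms in Eq.~(\ref{eq:dstar}) come from combining it with a geometric spectrum.

\subsection{From the Loss to Commutators}

Let $\Phi$ be a channel on $\mathbb{C}^D$ with Kraus operators $K_a$ of rank at most $d$. Restrict its output space to the support of $\Omega=\Phi(I)$, and put $T_{ab}=K_a^\dagger\Omega^{-1/2}K_b$. These are the Kraus operators of $\Phi$ followed by its transpose channel \cite{Petz,BK}. They satisfy $T_{ab}^\dagger=T_{ba}$ and $\sum T_{ab}^\dagger T_{ab}=I$, so this round trip is unital. Its entanglement fidelity obeys
\begin{equation}
F(\Phi):=\frac1{D^2}\sum_{a,b}|\tr T_{ab}|^2\le\frac{d}{D^2}\sum_{a,b}\|T_{ab}\|_F^2=\frac dD .
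\label{eq:F}
\end{equation}
Write $A^\circ=A-(\tr A)I/D$. Then $D^{-1}\sum\|T^\circ_{ab}\|_F^2=1-F$. Define a seminorm $\nu$ on matrices by
\begin{equation}
\nu(A)^2=\frac1D\sum_{a,b}\|[T_{ab},A]\|_F^2=\frac2D\Big(\|A\|_F^2-\|\Omega^{-1/4}\Phi(A)\Omega^{-1/4}\|_F^2\Big),
\label{eq:nu}
\end{equation}
where the second form follows by expanding the squares. From the first form,
\begin{equation}
\nu(A^\dagger)=\nu(A),\qquad\nu(A)\le2\|A\|\sqrt{1-F}.
\label{eq:nubound}
\end{equation}
The next lemma uses the integral representation of Lesniewski and Ruskai \cite{LR}. Keeping a squared remainder in such a representation is also the method of Ref.~\cite{CV}.

\begin{lemma}\label{lem:comm}
Let $\rho,\tau\succeq(\lambda/2)I$ be states, with $\lambda>0$. For $0<s<1$ let $Z_s$ solve $s\rho Z_s+(1-s)Z_s\tau=\rho-\tau$. Then
\[
S(\rho\|\tau)-S(\Phi(\rho)\|\Phi(\tau))\ge\frac{\lambda D}2\int_0^1s(1-s)^2\,\nu(Z_s)^2\,ds .
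\]
\end{lemma}

\begin{proof}
The matrix $Z_s$ maximizes
\[
J_s(Z)=2\re\tr Z^\dagger(\rho-\tau)-s\tr Z^\dagger\rho Z-(1-s)\tr Z\tau Z^\dagger .
\]
If $(x_i,u_i)$ and $(y_j,v_j)$ are the eigenpairs of $\rho$ and $\tau$, the maximum is $\sum_{i,j}|u_i^\dagger v_j|^2(x_i-y_j)^2/(sx_i+(1-s)y_j)$. Integrating each term gives $S(\rho\|\tau)=\int_0^1(1-s)J_s(Z_s)\,ds$. Let $J'_s$ and $Z'_s$ be the same objects for $\Phi(\rho)$ and $\Phi(\tau)$, and drop the index $s$ from $Z_s$ and $Z'_s$. Then
\begin{equation}
J_s(Z)-J'_s(Z')=s\sum_a\big\|(Z'^\dagger K_a-K_aZ^\dagger)\rho^{1/2}\big\|_F^2+(1-s)\sum_a\big\|(Z'K_a-K_aZ)\tau^{1/2}\big\|_F^2 .
\label{eq:sos}
\end{equation}
Indeed, on the right the terms quadratic in $Z$ add up to $J_s(Z)$. The cross terms add up to $-2\re\tr Z'^\dagger\Phi(\rho-\tau)$, and together with the terms quadratic in $Z'$ they give $-J'_s(Z')$.

The right side of Eq.~(\ref{eq:sos}) is at least $\frac\lambda2s(1-s)$ times
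\[
\sum_a\Big(\|Z'^\dagger K_a-K_aZ^\dagger\|_F^2+\|Z'K_a-K_aZ\|_F^2\Big)
=2\|Z\|_F^2-4\re\tr Z'^\dagger\Phi(Z)+\tr\Omega(Z'^\dagger Z'+Z'Z'^\dagger).
\]
In an eigenbasis of $\Omega$, the arithmetic--geometric mean inequality shows that the last trace is at least $2\|\Omega^{1/4}Z'\Omega^{1/4}\|_F^2$. Minimizing over $Z'$ and using Eq.~(\ref{eq:nu}), the displayed expression is at least $D\nu(Z)^2$. Multiply by $1-s$ and integrate.
\end{proof}

\subsection{Two Hard Classes}

We use the following quantum expanders.

(F3) There are absolute constants $k_0$ and $\gamma_0>0$ such that, for every $m\ge1$, there are explicit real orthogonal $m\times m$ matrices $U_1=I,U_2,\dots,U_{k_0}$ with $\sum_l\|[U_l,A]\|_F^2\ge\gamma_0\|A-(\tr A)I/m\|_F^2$ for all complex $A$.

For $m\ge2$ this is Harrow's construction \cite{Harrow}, which applies the $m$-dimensional standard representation of the symmetric group $S_{m+1}$ to Kassabov's expanding generators \cite{Kassabov}. For $m=1$ we take every $U_l=1$. Put $U_l=I$ for $l>k_0$.

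Fix integers $m\ge1$ and $N\ge k_0$, and let $0<h\le1$. Take the $N+2$ sites $j\in\{0,1\}\cup\{2,4,\dots,2N\}$ and attach a copy of $\mathbb{C}^m$ to each. In this subsection $D=(N+2)m$. Define
\begin{gather}
E_{2l}=|0\rangle\langle2l|\otimes I,\qquad E_{2l-1}=|1\rangle\langle2l|\otimes U_l\qquad(1\le l\le N),\\
H=\frac1{\sqrt{2N}}\sum_{k=1}^{2N}(E_k+E_k^\dagger),\qquad
\tau=\lambda\sum_je^{jh}|j\rangle\langle j|\otimes I,
\end{gather}
where $\lambda$ is fixed by $\tr\tau=1$. The sites are numbered so that $E_k$ joins two sites whose numbers differ by $k$. Different $E_k$ therefore correspond to different ratios of eigenvalues of $\tau$.

We have $\tr H=0$, $\|H\|\le1$ and $\operatorname{rank}H\le4m$. For $m=1$ the rank is two. The state $\tau$ has smallest eigenvalue $\lambda$ and condition number $\kappa_0=e^{2Nh}$, so $1/\kappa_0\le\lambda D\le1$. Set
\begin{equation}
C_0=3\big(2+4\sqrt{k_0/\gamma_0}\big)^2,\qquad\Gamma=64N\kappa_0e^{2\pi^2/h},\qquad\alpha=\frac1{\sqrt{C_0}\,\Gamma^2},\qquad\theta=\frac\alpha8 .
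\label{eq:consts}
\end{equation}
The two classes have frequency $1/2$ and the real density matrices
\begin{equation}
\rho_\pm=\tau\pm\theta\lambda H\succeq(\lambda/2)I .
\label{eq:pair}
\end{equation}
Appendix~\ref{app:A} proves the following estimate.

\begin{lemma}\label{lem:gap}
Let $Y_s$ solve $s\tau Y_s+(1-s)Y_s\tau=\lambda H$. For every channel,
$\int_0^1s(1-s)^2\nu(Y_s)^2\,ds\ge\alpha^2(1-F)$.
\end{lemma}

\begin{proposition}\label{prop:rigid}
There is an absolute constant $C_1\ge1$ such that, on the pair (\ref{eq:pair}), every channel satisfies
\[
\Loss(\Phi)\ge e^{-C_1(1/h+Nh)}\,\big(1-F(\Phi)\big).
\]
\end{proposition}

\begin{proof}
If $A\succeq aI$ and $B\succeq bI$ with $a,b>0$, the solution of $AZ+ZB=G$ is $\int_0^\infty e^{-uA}Ge^{-uB}du$, and its norm is at most $\|G\|/(a+b)$. In particular $\|Y_s\|\le1$. Let $Z_s$ be as in Lemma~\ref{lem:comm} with $\rho=\rho_\pm$, and write $Z_s=\pm\theta Y_s+\Xi_s$. Then
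\[
s\rho_\pm\Xi_s+(1-s)\Xi_s\tau=-s\theta^2\lambda HY_s ,
\]
so $\|\Xi_s\|\le2\theta^2$. By Eq.~(\ref{eq:nubound}), $\nu(\Xi_s)\le4\theta^2\sqrt{1-F}$. Lemma~\ref{lem:gap} and the triangle inequality give
\[
\Big(\int_0^1s(1-s)^2\nu(Z_s)^2ds\Big)^{1/2}\ge(\theta\alpha-4\theta^2)\sqrt{1-F}=\frac{\alpha^2}{16}\sqrt{1-F}.
\]
By Lemma~\ref{lem:comm}, $\Loss(\Phi)\ge\alpha^4(1-F)/(512\kappa_0)$. Finally, $\ln(512\kappa_0/\alpha^4)=O(1/h+Nh)$, because $1/h\ge1$ and $\ln N\le2\sqrt N\le1/h+Nh$.
\end{proof}

\subsection{The Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,\epsilon_0>0$ with the following property. For all integers $D\ge r\ge2$, all $2\le\kappa\le\infty$ and all $0<\epsilon\le\epsilon_0$, there are two equally frequent real states on $\mathbb{C}^D$, with between-class rank at most $r$ and condition number at most $\kappa$, on which every channel with loss at most $\epsilon$ has width at least $c_1d^*$.
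\end{theorem}

\begin{proof}
Every channel has width at least one, so we may assume $D\ge k_0+2$. Put $L=\ln(1/\epsilon)$ and $\Lambda=\ln\min(\kappa,1/\epsilon)$, so that $\ln2\le\Lambda\le L$. Let
\[
h=4C_1/L,\qquad N_1=\lfloor L\Lambda/(16C_1^2)\rfloor .
\]
For a small enough $\epsilon_0\le1/4$ we have $h\le1$ and $N_1\ge k_0$. Choose
\[
m=\min\big\{\max(1,\lfloor r/4\rfloor),\,\lfloor D/(k_0+2)\rfloor\big\},\qquad N=\min\{N_1,\lfloor D/m\rfloor-2\}\ge k_0 .
\]
The pair (\ref{eq:pair}) has dimension $D'=(N+2)m\le D$, and we embed it in $\mathbb{C}^D$. Its between-class rank is at most $r$. Its condition number is at most $\kappa$, since $Nh\le\Lambda/(4C_1)$. If either minimum is attained by its second entry, then $D'\ge D/2$. Otherwise $D'\ge(r/7)L\Lambda/(16C_1^2)$. In both cases $D'=\Omega(d^*)$.

Restricting a channel to the support of the pair preserves its loss and does not increase its width. Since $C_1(1/h+Nh)\le L/2$, Proposition~\ref{prop:rigid} shows that a loss of at most $\epsilon$ forces $1-F\le\sqrt\epsilon\le1/2$. By Eq.~(\ref{eq:F}), the width is at least $D'/2$.
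\end{proof}

Replacing $\epsilon$ by a fixed power of itself changes $d^*$ only by a constant factor. By (F1) and (F2), Theorems~\ref{thm:upper} and \ref{thm:lower} therefore give the same law when $\epsilon$ is the recovery error in trace distance.

For $r=2$ the hard pair belongs to the model for which LDA was designed. Here $m=1$, so $\theta\lambda H=x(uu^T-vv^T)$ with $u,v$ orthonormal and $0<x\le\lambda/2$. Thus $\rho_\pm$ have the form (\ref{eq:class}), with centroids $\sqrt{2x}\,u$ and $\sqrt{2x}\,v$ and the common covariance $\Sigma=\tau-x(uu^T+vv^T)\succeq0$. These moments are realized by weighted sets of unit vectors. To see this, draw the line through a centroid along each eigenvector of $\Sigma$, and weight its two intersections with the unit sphere so that their mean is the centroid. The variance along the line is then $\tr\Sigma$, and we mix the lines in proportion to the eigenvalues. Hence, when $D$ and $\kappa$ are unrestricted, two classes with a common covariance need $\Theta(\ln^2(1/\epsilon))$ dimensions in the worst case.

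At the other extreme, take $N=k_0$ and $h=(\ln2)/(2k_0)$, and let $m$ grow. The pair (\ref{eq:pair}) then has condition number two, and the factor in Proposition~\ref{prop:rigid} is an absolute constant $c_2>0$.

\begin{theorem}\label{thm:ratio}
For every multiple $D$ of $k_0+2$, this explicit pair has the following properties.

(a) For $1\le d\le D$, every channel of width at most $d$ loses at least $c_2(1-d/D)$, and some channel with output dimension $d$ loses at most $1-d/D$.

(b) Suppose that a channel of width $d$ acts jointly on $\ell$ independent samples with independent labels, and that its output has Holevo information at least $\ell(\chi-\epsilon)$ about the string of labels. Then
\[
\frac{\ln d}{\ell}\ge\Big(1-\frac{6\epsilon}{c_2}\Big)\ln D-\ln6 .
\]
\end{theorem}

\begin{proof}
The lower bound in (a) follows from Proposition~\ref{prop:rigid} and Eq.~(\ref{eq:F}). For the upper bound, let $d<D$ and use $\Phi_K$ for the projection onto any subspace $V$ of dimension $d-1$. By Eq.~(\ref{eq:var}), $R_t-R^K_t$ vanishes on $(\tau+t)V$. So its rank is at most $D-d+1\le2(D-d)$, and its norm is at most $1/(t+\lambda)$. Equation~(\ref{eq:g2}) gives $g(t)\le2(D-d)(\lambda/2)^2/(t+\lambda/2)^2$. The integral of this bound is $(D-d)\lambda\le1-d/D$. Part (b) is proved in Appendix~\ref{app:B}.
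\end{proof}

\section{Runtime Analysis}\label{sec:5}

Step (3) of Sec.~\ref{sec:steps} orthonormalizes vectors that may be almost dependent. To obtain an efficient circuit, we regularize this step too. As in Ref.~\cite{YGL}, we assume that the data and the centroids are held in quantum random access memory (QRAM).

\begin{theorem}\label{thm:circuit}
Suppose that $M$ real unit vectors form $n$ classes with a common covariance, and that $X$ and $B=(\boldsymbol\mu_1,\dots,\boldsymbol\mu_n)$ are stored in the QRAM data structure of Ref.~\cite{KP}. For $0<\epsilon\le1/2$, a channel of the form (\ref{eq:PhiK}) with output dimension $O(n\ln^2(n/\epsilon))$ and loss at most $\epsilon$ can be applied with $\mathrm{poly}(n/\epsilon)\,\mathrm{polylog}(MD)$ gates and QRAM queries.
\end{theorem}

\begin{proof}
(1) \emph{The target channel.} Let $\eta=\epsilon^2/(400n)$ and $\zeta=2\eta^2/n$. Use Sec.~\ref{sec:grid} with $[t_-,t_+]=[\eta,1/\eta]$, so that $q=O(\ln^2(n/\epsilon))$. Define
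\[
G=\big(\varphi_1(\tau)B,\dots,\varphi_q(\tau)B\big),\qquad K=(G^\dagger G+\zeta)^{-1/2}G^\dagger .
\]
Then $\|K\|\le1$, and $\Phi_K$ has output dimension $nq+1$.

(2) \emph{Its loss.} Let $\eta\le t\le1/\eta$ and $v=Bz$. By Eq.~(\ref{eq:class}), $v$ lies in the support of $\tau$. Let $u$ be the vector with blocks $\varphi_k(t)z$, and take $y=(G^\dagger G+\zeta)^{1/2}u$ in Eq.~(\ref{eq:var}). Then $K^\dagger y=f_t(\tau)v$, and Eq.~(\ref{eq:kernel}) gives $\|y\|^2-\|K^\dagger y\|^2=\zeta\|u\|^2\le\zeta\|z\|^2/(2t)$. With Eq.~(\ref{eq:approx}) we obtain
\[
B^\dagger(R_t-R^K_t)B\preceq\eta^2B^\dagger R_tB+(\zeta/2)I .
\]
The common covariance gives $\Delta_c=BA_cB^\dagger$, where $A_c=|c\rangle\langle c|-\operatorname{diag}(\pi)$ has norm at most one. Also $\|B\|_F^2\le n$. Equations~(\ref{eq:g2}) and (\ref{eq:g3}) now yield $g(t)\le(2\eta^2+\zeta n/2)/t=3\eta^2/t$.

For $t<\eta$, Eq.~(\ref{eq:g1}) gives $g(t)\le\sqrt{n/t}$. For $t>1/\eta$, Eq.~(\ref{eq:g2}) gives $g(t)\le\max_c\|\Delta_c\|_F^2/t^2\le2/t^2$. Hence $\Loss(\Phi_K)\le2\sqrt{n\eta}+6\eta+2\eta\le10\sqrt{n\eta}=\epsilon/2$.

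(3) \emph{The circuit.} A block encoding of a matrix is a unitary that contains it as a specified block. We use three facts from Ref.~\cite{GSLW}. A circuit preparing a purification gives a block encoding of the reduced state with two calls. The data structure gives a block encoding of $B/\|B\|_F$, and hence of $B/\sqrt n$. Finally, a real even or odd polynomial of degree $k$, bounded by one on $[-1,1]$, can be applied to the singular values of a block-encoded matrix with $O(k)$ calls and $O(k)$ times the number of qubits in further gates. By Jackson's approximation theorem, the last fact applies to any even or odd function bounded by one with Lipschitz constant $\Lambda$, at error $\xi$ and with $k=O(1+\Lambda/\xi)$.

The state $|\psi_X\rangle$ purifies $\tau$, and it is prepared in time $\mathrm{polylog}(MD)$. The function $\sqrt{\eta/2}\,\varphi_k(|x|)$ is bounded by one and has Lipschitz constant at most $2q/\eta$. We apply it to $\tau$ and multiply by $B/\sqrt n$, controlled on a register holding $k$. Projecting that register onto the uniform superposition gives an approximate block encoding of $G/a$, where $a=\sqrt{2nq/\eta}$. We then apply the odd function $x/\sqrt{x^2+\zeta/a^2}$, whose Lipschitz constant is $a/\sqrt\zeta$, to the singular values of $G^\dagger/a$. This gives $K$.

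An error in $G$ is amplified by at most $\mathrm{poly}(a,1/\zeta)$ in $K$, because $\|A^{-1/2}-A'^{-1/2}\|\le\|A-A'\|/(2\zeta^{3/2})$ for $A,A'\succeq\zeta I$. So we obtain a block encoding of some $\tilde K$ with $\|\tilde K-K\|\le\xi$, at cost $\mathrm{poly}(n/\epsilon,1/\xi)\,\mathrm{polylog}(MD)$. Running it, and replacing any output outside the specified block by the flag, realizes $\Phi_{\tilde K}$. Its outputs are within trace distance $2\xi$ of those of $\Phi_K$. By (F2), taking $\xi$ to be a small constant times $(\epsilon/n)^2$ adds at most $\epsilon/2$ to the loss.
\end{proof}

This cost contains neither a condition number nor the factor $\sqrt D$ that appears in Ref.~\cite{YGL}. The tasks are different, however. Our channel may raise the flag with high probability, and it does not prepare the normalized state of $Y$. The guarantee is that the output, flag included, retains the label information. We make no claim of a speedup over classical sampling algorithms.

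\section{Conclusions}\label{sec:6}

We have determined, up to a constant factor, the worst-case dimension needed to keep the label information of quantum data. The results are collected in Table~\ref{tab:1}. Discriminant analysis remains the right method in this sense: a linear projection built from regularized discriminant directions matches the best quantum channel. The classical count of $n-1$ dimensions does not carry over, because the information in a quantum state is spread over all ridge parameters.

\begin{table}[h]
\caption{\label{tab:1}Worst-case reduced dimension at loss $\epsilon\le\epsilon_0$, for $r\ge2$. The first three entries are capped at $D$.}
\begin{ruledtabular}
\begin{tabular}{lc}
Ensembles & Dimension\\ \hline
Between-class rank at most $r$ & $\Theta(r\ln^2(1/\epsilon))$\\
Between-class rank at most $r$, condition number at most $2$ & $\Theta(r\ln(1/\epsilon))$\\
Two classes with a common covariance & $\Theta(\ln^2(1/\epsilon))$\\
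Two arbitrary classes & $\Theta(D)$\\
\end{tabular}
\end{ruledtabular}
\end{table}

We have not optimized the constants. Our hard classes are close to each other, and the values of $c_1$, $c_2$ and $\epsilon_0$ given by the proof are very small. The sharp constant in front of $r\ln^2(1/\epsilon)$ remains open, as does an efficient way to find the best dimension for a given data set.

\appendix

\section{PROOF OF LEMMA \ref{lem:gap}}\label{app:A}

We first show that the $E_k$ control $1-F$, and then that the family $Y_s$ controls the $E_k$.

\emph{A spectral gap.} For a $D\times D$ matrix $A$, let $\sigma^2=\sum_k(\|[E_k,A]\|_F^2+\|[E_k^\dagger,A]\|_F^2)$. The $E_k$ and $E_k^\dagger$ are contractions, so a product of $b$ of them has a commutator with $A$ of Frobenius norm at most $b\sigma$. Put $e_j=|j\rangle\langle0|\otimes I$. Each $e_j$ is a product of at most two such factors, namely $e_0=E_2E_2^\dagger$, $e_1=E_1E_2^\dagger$ and $e_{2l}=E_{2l}^\dagger$. If $A_{00}$ is the $(0,0)$ block of $A$, then
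\[
A-I\otimes A_{00}=\sum_j[A,e_j]\,e_j^\dagger .
\]
The summands occupy different block columns, so this matrix has Frobenius norm at most $2\sigma\sqrt{N+2}$.

Next, $|0\rangle\langle0|\otimes U_l=E_2E_1^\dagger E_{2l-1}E_{2l}^\dagger$. The $(0,0)$ block of its commutator with $A$ is $[U_l,A_{00}]$, which therefore has Frobenius norm at most $4\sigma$. By (F3), $A_{00}$ is within Frobenius distance $4\sigma\sqrt{k_0/\gamma_0}$ of a multiple of the identity. Since $\|A^\circ\|_F$ is the distance from $A$ to the multiples of the identity,
\[
\|A^\circ\|_F^2\le(N+2)\big(2+4\sqrt{k_0/\gamma_0}\big)^2\sigma^2\le C_0N\sigma^2 .
\]
Summing over $A=T_{ab}$ and using $\nu(E_k^\dagger)=\nu(E_k)$, we obtain
\begin{equation}
1-F\le2C_0N\sum_{k=1}^{2N}\nu(E_k)^2 .
\label{eq:A1}
\end{equation}

\emph{Separating the eigenvalue ratios.} Substitute $s/(1-s)=e^u$ and put $y(u)=e^{u/2}(1-s)Y_s$. Then
\begin{equation}
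\int_0^1s(1-s)^2\nu(Y_s)^2\,ds=\int_{\mathbb{R}}\frac{e^u}{(1+e^u)^3}\,\nu(y(u))^2\,du\ge\frac18\int_{\mathbb{R}}e^{-2|u|}\,\nu(y(u))^2\,du .
\label{eq:A2}
\end{equation}
The $(i,j)$ block of $Y_s$ is $H_{ij}/(se^{ih}+(1-s)e^{jh})$. Hence the $(i,j)$ block of $y(u)$ is $\frac12e^{-(i+j)h/2}H_{ij}\sech\frac{u-(j-i)h}2$. Over the nonzero blocks of $H$, the difference $j-i$ takes each of the values $\pm1,\dots,\pm2N$ exactly once. Thus
\[
y(u)=\sum_{0<|k|\le2N}a_k\sech\frac{u-kh}2,\qquad a_k=a_{-k}^\dagger=\frac{e^{-(i+j)h/2}}{\sqrt{8N}}\,E_k\quad(k>0),
\]
where $(i,j)$ is the block occupied by $E_k$. As $i\le1$, $j\le2N$ and $h\le1$,
\begin{equation}
\mathcal{A}:=\sum_{0<|k|\le2N}\nu(a_k)^2\ge\frac1{4eN\kappa_0}\sum_{k=1}^{2N}\nu(E_k)^2 .
\label{eq:A3}
\end{equation}

The seminorm $\nu$ is the Euclidean norm of a linear image of its argument, so Plancherel's theorem applies to it. The Fourier transform of $\sech(u/2)$ is $2\pi\sech(\pi\xi)$. Keeping only the period $|\xi|\le\pi/h$, on which the functions $e^{-\mathrm{i}kh\xi}$ are orthogonal, we find
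\[
\int_{\mathbb{R}}\nu(y(u))^2du=2\pi\int_{\mathbb{R}}\sech^2(\pi\xi)\,\nu\Big(\sum_ka_ke^{-\mathrm{i}kh\xi}\Big)^2d\xi
\ge\frac{4\pi^2}h\sech^2\Big(\frac{\pi^2}h\Big)\mathcal{A}\ge e^{-2\pi^2/h}\mathcal{A}.
\]
On the other hand, the Cauchy--Schwarz inequality and $\sech^2(z/2)\le4e^{-|z|}$ give $\nu(y(u))^2\le16N\kappa_0e^{-|u|}\mathcal{A}$. So the region $|u|>\ln\Gamma$ contributes at most $32N\kappa_0\mathcal{A}/\Gamma=\frac12e^{-2\pi^2/h}\mathcal{A}$ to the last integral. On the remaining region $e^{-2|u|}\ge\Gamma^{-2}$. Combining this with Eqs.~(\ref{eq:A1})--(\ref{eq:A3}),
\[
\int_0^1s(1-s)^2\nu(Y_s)^2\,ds\ge\frac{e^{-2\pi^2/h}\mathcal{A}}{16\,\Gamma^2}\ge\frac1{e\Gamma^3}\sum_{k=1}^{2N}\nu(E_k)^2\ge\frac{1-F}{2eC_0N\Gamma^3}\ge\alpha^2(1-F).
\]

\section{PROOF OF THEOREM \ref{thm:ratio}(b)}\label{app:B}

Let $c=(c_1,\dots,c_\ell)$ be the string of labels and let $Q$ be the output. Write $c_{-i}$ for all labels except the $i$th. By the chain rule and the independence of the labels, the mutual information satisfies $I(c:Q)\le\sum_iI(c_i:Q\,|\,c_{-i})$. Let $\Phi_{i,c_{-i}}$ be the channel on the $i$th sample obtained by feeding $\rho_{c_j}$ to every other input $j$. The hypothesis implies that the loss of $\Phi_{i,c_{-i}}$, averaged over $i$ and $c_{-i}$, is at most $\epsilon$. By Proposition~\ref{prop:rigid}, the average of $\delta_{i,c}=1-F(\Phi_{i,c_{-i}})$ is at most $\epsilon/c_2$.

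Fix $c$, and purify the $i$th input $\rho=\rho_{c_i}$ by a $D$-dimensional reference $P_i$. Let $O_i$ be the result of applying the transpose channel of $\Phi_{i,c_{-i}}$ to $Q$. Since $\|\rho\|\le3/D$, the entanglement infidelity of this round trip on $\rho$ is
\[
\sum_{a,b}\big(\tr\rho\,T_{ab}^\dagger T_{ab}-|\tr\rho\,T_{ab}|^2\big)\le\sum_{a,b}\tr\rho\,T_{ab}^{\circ\dagger}T_{ab}^\circ\le3\delta_{i,c}.
\]
Here we used that each term on the left is unchanged when a multiple of $I$ is added to $T_{ab}$. The quantum Fano inequality \cite{NC} states that entanglement infidelity $f$ implies $S(P_iO_i)\le\ln2+2f\ln D$ for the von Neumann entropy. The round trip is unital, so $S(O_i)\ge S(\rho)\ge\ln(D/3)$. By data processing,
\[
S(P_i|Q)\le S(P_i|O_i)\le\ln6-(1-6\delta_{i,c})\ln D .
\]
The joint channel has width $d$, so the state of $P_1\cdots P_\ell Q$ is a mixture of pure states of Schmidt rank at most $d$. Concavity of the conditional entropy and strong subadditivity give
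\[
-\ln d\le S(P_1\cdots P_\ell|Q)\le\sum_{i=1}^\ell S(P_i|Q).
\]
Averaging over $c$ and dividing by $\ell$ completes the proof.

\end{document}
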